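# All-or-Nothing Multicommodity Flow: A Nearly Tight Approximation with No Congestion

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An instance of all-or-nothing multicommodity flow consists of an undirected $n$-vertex graph with integer edge capacities and $k$ vertex pairs. The goal is to select as many pairs as possible that can simultaneously send one unit of splittable flow each. Chekuri, Khanna and Shepherd gave an $O(\log^3 n\log\log n)$-approximation, and later an $O(\log^2 k)$-approximation. We give a randomized polynomial-time algorithm with ratio $\sqrt{\log n}\,(\log\log n)^{O(1)}$. It exceeds no capacity, and the ratio holds against the natural linear relaxation. By a hardness result of Andrews et al., the exponent $1/2$ is optimal unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\operatorname{polylog} n})$. For arbitrarily weighted pairs we obtain the weaker ratio $(\log n)^{3/2}(\log\log n)^{O(1)}$.

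**Keywords:** All-or-Nothing Flow, Approximation Algorithms, Flow-Cut Gap, Integrality Gap.

## 1. INTRODUCTION

### 1.1 Background

A network that cannot carry all of its requests must decide which ones to admit. If each admitted request needs a single path, this is the edge-disjoint paths problem. If traffic may be split, but a request counts only when it is served in full, it is the *all-or-nothing multicommodity flow problem* (AN-MCF). In the second problem a linear program tests whether a given set of requests is feasible, so the whole difficulty lies in the selection.

### 1.2 All-or-Nothing Flows with No Congestion

Let $G=(V,E)$ be an undirected graph with $n$ vertices and integer capacities, and let $s_1t_1,\dots,s_kt_k$ be pairs with unit demand. A set of pairs is *routable* if some multicommodity flow within the capacities sends one unit for each of them. The natural relaxation lets pair $i$ send any amount $x_i\in[0,1]$ and maximizes $\sum_i x_i$, or $\sum_i w_ix_i$ when the pairs have weights. We denote its value by OPT.

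The main theorem of Chekuri, Khanna and Shepherd [8] finds a routable set of value $\Omega(\mathrm{OPT}/(\log^3 n\log\log n))$. We prove the following.

**Theorem 1.1.** *For unweighted AN-MCF in undirected graphs, a randomized polynomial-time algorithm returns a routable set whose size is, with high probability, at least*
$$\frac{\mathrm{OPT}}{\sqrt{\log n}\,(\log\log n)^{O(1)}}.$$

For weights we lose a further factor, and we do not know whether this loss is necessary.

**Theorem 1.2.** *Suppose the pairs have positive weights, and let $W$ be the ratio of the largest to the smallest. Then the guarantee of Theorem 1.1 holds with an additional loss of $O(1+\min\{\log W,\log n\})$. In particular, the ratio is at most $(\log n)^{3/2}(\log\log n)^{O(1)}$.*

### 1.3 Related Work

Chekuri, Khanna and Shepherd [9] improved their ratio to $O(\log^2k)$ using well-linked decompositions. Bansal, Jambulapati and Saranurak [5] record this as the best known ratio and ask whether $\log^{1+o(1)}k$ is attainable. They and Anand [1] compute flow-expander decompositions with nearly logarithmic overhead. A logarithmic overhead is unavoidable for such decompositions [5]. Our bounds are in terms of $n$, so [9] remains better when $k$ is very small.

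Andrews et al. [2] proved that, for every fixed $\epsilon>0$, unweighted AN-MCF has no $(\log n)^{1/2-\epsilon}$-approximation unless $\mathrm{NP}\subseteq\mathrm{ZPTIME}(n^{\operatorname{polylog} n})$. Theorem 1.1 matches this exponent.

Several of our ingredients are borrowed. Lemma 3.1 is the well-linked decomposition of [9], applied to sets with small boundary. Merging and re-decomposing clusters to reduce the number of edges between them follows Räcke [14] and Chuzhoy [10]. The random walk argument in Lemma 3.2 is that of Arora, Barak and Steurer [3]. Grouping terminals along a tree, and using 2-edge-connectivity to leave spare capacity, both come from [8]. We sample paths as in Raghavan and Thompson [15], and control all cuts through a matrix inequality as in Spielman and Srivastava [16].

## 2. PRELIMINARIES

### 2.1 Notation and Terminology

Let $L=\lceil\log_2 n\rceil$. The symbol $\Delta$ stands for a quantity bounded by $(\log\log n)^{O(1)}$, which may change between occurrences. Put $\Lambda_0=L^{17}$ and $\Lambda=L^{70}$. We choose
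$$\kappa=\Theta((\log\log n)^2),\quad r=\Theta(\log\log n),\quad M=\Theta(\kappa r),\quad \alpha=\sqrt L\,(\log\log n)^{\Theta(1)}$$
in this order, each with sufficiently large constants. No $\Delta$ depends on $\alpha$.

Take an optimal solution of the relaxation. Among pairs with the same endpoints, shift flow so that at most one is fractional. The pairs with $x_i=1$ are routable, and we return them if they number at least $\mathrm{OPT}/2$. Otherwise we keep only the fractional pairs, so $k\le n^2$. We cap the capacities at $k$ and replace them by at most $n^4$ parallel unit edges in total. We assume that $n$ is large, since otherwise one pair suffices.

A *flow* is a signed single-commodity flow, and its *load* on an edge is its absolute value there. The *congestion* of a family of flows is the largest total load on an edge. Cancelling cycles increases no load, and leaves a unit flow with load at most 1 everywhere.

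For a measure $\nu$, write $|\nu|$ for its mass and $\nu(f)=\sum_v\nu(v)f(v)$. We represent a cut by a Boolean function $f$. The number of edges it cuts is $\nabla f$ in $G$, and $\nabla_Hf$ in a subgraph $H$. If flows from $\nu_j$ to $\nu_j'$ together have congestion $\gamma$, then
$$\sum_j|\nu_j(f)-\nu'_j(f)|\le\gamma\,\nabla f. \tag{1}$$

For a measure $\omega$, define the positive semidefinite quadratic form
$$\operatorname{Var}_\omega(f)=\min_{\beta\in\mathbb R}\sum_v\omega(v)(f(v)-\beta)^2=\frac1{|\omega|}\sum_{\{u,v\}}\omega(u)\omega(v)(f(u)-f(v))^2 .$$
It is homogeneous, monotone and superadditive in $\omega$. We write $\preceq$ for the order on quadratic forms.

For distributions $\nu,\nu'$, let $\operatorname{sep}_f(\nu,\nu')$ be the amount of the product demand $\nu\times\nu'$ that crosses the cut $f$. It satisfies the triangle inequality. Since $(p-q)^2\le2(p-\beta)^2+2(q-\beta)^2$,
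$$|\nu(f)-\nu'(f)|\le \operatorname{sep}_f(\nu,\nu')\le 8\operatorname{Var}_\omega(f)\qquad\text{if }\nu,\nu'\le2\omega. \tag{2}$$

### 2.2 Räcke Trees and Other Tools

**Theorem 2.1 ([4, 13]).** *Suppose demands on $q\ge2$ vertices of an undirected graph have optimal congestion $\gamma$. In polynomial time one can find a cut whose demand is $\Omega(\gamma/\log q)$ times its capacity.*

**Theorem 2.2 ([14, 6, 11]).** *For a connected multigraph with at most $n$ vertices and $n^4$ edges, one can compute in polynomial time a rooted tree of height $O(L)$ as follows. Its nodes are vertex sets, the root is the whole vertex set, the children of a node partition it, and the leaves are singletons. Any demand that sends at most $|\delta(A)|$ across every node $A$ can be routed with congestion $O(L^4)$.*

We call this a *Räcke tree* and write $p(A)$ for the parent of $A$. We may assume that every internal node has at least two children. The next lemma recovers Räcke's intermediate distributions from Theorem 2.2.

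**Lemma 2.3.** *One can compute distributions $\sigma_A$ supported on the nodes $A$, and unit flows $F_A$ from $\sigma_A$ to $\sigma_{p(A)}$, such that the flows $|\delta(A)|F_A$ have congestion $O(L^5)$.*

*Proof.* For a leaf take the point mass. For an internal node $B$ and $v\in B$, let $\beta_B(v)$ count the edges at $v$ that leave the child containing $v$. Set $\sigma_B=\beta_B/|\beta_B|$, and note that $|\beta_B|=\sum_{p(A)=B}|\delta(A)|\ge|\delta(B)|$.

Consider the demands $|\delta(A)|\,\sigma_A\times\sigma_{p(A)}$. Such a demand can cross a node $A'$ only if $B=p(A)$ is a proper ancestor of $A'$. For fixed $B$, the $\sigma_B$-ends place mass $\beta_B(A')\le|\delta(A')|$ in $A'$. Among the other ends, only that of the child $A\supseteq A'$ meets $A'$, and $|\delta(A)|\sigma_A(A')\le|\delta(A')|$. So $O(L)|\delta(A')|$ demand crosses $A'$, and Theorem 2.2 applies. ∎

**Theorem 2.4 (Jaeger [12]).** *The edges of a bridgeless multigraph can be covered by three subgraphs in which all degrees are even.*

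Jaeger's proof packs spanning trees and finds these subgraphs in polynomial time.

**Lemma 2.5.** *Let $Y_1,Y_2,\dots$ be a finite adapted sequence of positive semidefinite forms on $\mathbb R^n$. Let $B$ be a fixed form with $Y_i\preceq B/(20L)$ for all $i$. With probability at least $1-n^{-5}$, if $\sum_i\mathbb E_{i-1}Y_i\preceq B$ then $\sum_iY_i\preceq2B$.*

*Proof.* We use the matrix Freedman inequality [17, Theorem 1.2]. Consider a martingale of symmetric matrices of order at most $n$ that starts at 0 and whose differences have largest eigenvalue at most $R$. The probability that its largest eigenvalue reaches $u$ while its predictable quadratic variation has norm at most $v$ is at most $n\exp(-u^2/(2v+2Ru/3))$.

Normalize $B$ to the identity on its range. Take the differences $Y_i-\mathbb E_{i-1}Y_i$ and $R=1/(20L)$. The quadratic variation is at most $R\sum_i\mathbb E_{i-1}Y_i$. Now set $u=1$ and $v=R$. ∎

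## 3. ALGORITHM

### 3.1 Starting Point

Sample each path of the fractional solution with probability $1/\alpha$ times its flow. Two sampled paths collide on a given edge with probability about $1/\alpha^2$. Remove the colliding stretches and regard them as new demands. If these demands use a $1/\alpha^2$ fraction of every cut, Theorem 2.1 routes them with congestion $O(L/\alpha^2)$. This suggests $\alpha\approx\sqrt L$.

There are three obstacles.

(a) Small cuts are not concentrated. We contract well-linked clusters until a short random walk spreads each new demand widely (Section 3.2).

(b) One path may cross a large cut many times. We move the flow to shortest paths in a metric that limits this (Section 3.4).

(c) The sampled paths saturate their edges, and removing these edges may destroy the cuts needed by the new demands. We reserve a neighborhood for each path and saturate only bridges of that neighborhood. The remaining graph then keeps a constant fraction of every relevant cut (Sections 3.3 and 3.6).

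### 3.2 Preprocessing the Instance

Pair $i$ has two *terminals*, each of weight $x_i$. Terminals at the same vertex are distinct objects, and their weights never change. Let $\mu(U)$ be the terminal weight in $U\subseteq V$.

The *tokens* of $U$ are its terminals and the ends in $U$ of the edges of $\delta(U)$. The latter are *edge tokens* and have weight 1. We write $\pi$ for token weight and put $b(U)=\mu(U)+|\delta(U)|$.

Call $U$ *well-linked* if $G[U]$ is connected and there is a distribution $\theta_U$ on $U$ such that every token $\tau$ can send $\pi(\tau)$ units to $\theta_U$ inside $G[U]$, with total congestion at most $\kappa$. Singletons are well-linked, and deleting edges outside $G[U]$ preserves the property.

**Lemma 3.1.** *If $b(U)\le4\Lambda$, then $U$ can be partitioned in polynomial time into well-linked sets with at most $b(U)/100$ edges between them.*

*Proof.* Disconnected sets are split into components at no cost. Let $C$ be connected. If $b(C)\le1$, it is well-linked. Otherwise, traverse a doubled spanning tree of $G[C]$, divide the token weight into $\lceil b(C)\rceil$ consecutive portions of weight at most 1, and move each portion to one vertex. This has congestion 2 and produces weights $\pi'$.

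If the demands $\pi'(u)\pi'(v)/b(C)$, over ordered pairs, can be routed in $G[C]$ with congestion $\kappa-2$, then $C$ is well-linked. Otherwise Theorem 2.1 gives a cut $(C_1,C_2)$ with $e\le O(\log\Lambda/\kappa)\min_j\pi'(C_j)$ edges. Since $\pi'(C_j)\le\pi(C_j)+2e$, we get $e\le\eta\min_j\pi(C_j)$ with $\eta=O(\log\Lambda/\kappa)$.

Split $C$, charge the $e$ edges to the tokens of the lighter side, and recurse. The lighter side has $b\le\frac23b(C)$ and the other has $b\le b(C)$. Each token is therefore charged $O(\log\Lambda)$ times. The total number $e^*$ of cut edges satisfies $e^*\le O(\eta\log\Lambda)(b(U)+2e^*)$. The choice of $\kappa$ gives the claim. ∎

Consider a connected graph partitioned into well-linked *clusters*, and let $\Gamma$ be the multigraph obtained by contracting them. For a set $A$ of clusters let $\operatorname{vol}(A)=\sum_{C\in A}b(C)$. We also identify $A$ with its union.

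Define a Markov chain $\mathsf W$ on $\Gamma$. At $C$ it traverses each incident edge with probability $1/(2b(C))$, and otherwise it stays. It is reversible with respect to $b$, and its eigenvalues lie in $[0,1]$. By *the walk* we mean $2r$ steps of this chain. Let $K_C$ be the distribution of its endpoint when it starts at $C$. Walks started from the measure $b$ put total load $2r$ on each edge.

The instance is NICE if $\Gamma$ is a single vertex or the following two conditions hold.

* **(N1)** $K_C(z)\le b(z)/\Lambda$ for all clusters $C,z$.
* **(N2)** We have a Räcke tree of $\Gamma$ in which every node $A$ with $|\delta(A)|\le\Lambda_0$ satisfies $\min\{\operatorname{vol}(A),\operatorname{vol}(\bar A)\}\le1000\Lambda_0$.

**Lemma 3.2.** *In polynomial time one can delete at most $\frac1{10}\sum_ix_i$ edges and cluster the remaining graph so that every component is NICE.*

*Proof.* Start from singletons. We use three operations on a nonempty set $A$ of clusters in a component with at least two clusters.

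* *Merge*, if $b(A)\le\min\{\operatorname{vol}(A)/2,\,4\Lambda\}$. Repartition $A$ by Lemma 3.1.
* *Detach*, if $\operatorname{vol}(A)\le4\Lambda$ and $|\delta(A)|\le\mu(A)/100$. Delete $\delta(A)$, apply Lemma 3.1 to $A$, and delete the edges between the parts.
* *Split*, if $|\delta(A)|\le\Lambda_0$ and both sides have terminal weight at least $100\Lambda_0$. Delete $\delta(A)$.

Each operation reduces the number of edges between clusters. For Merge this holds because $A$ contained $(\operatorname{vol}(A)-b(A))/2>b(A)/100$ such edges. So there are polynomially many operations.

Detach deletes at most $\mu(A)/50$ edges, and its parts are never touched again. The sum of $(\mu-100\Lambda_0)_+$ over components never increases, and Split reduces it by at least $100\Lambda_0$. Hence at most $\mu(V)/50+\mu(V)/100\le\frac1{10}\sum_ix_i$ edges are deleted.

It remains to find an operation in a component that is not NICE. Compute a Räcke tree. If a node violates (N2), then Split applies, or Merge applies to a side with $\mu<100\Lambda_0$.

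Suppose (N1) fails. Use the inner product weighted by $b$, and let $g^C_j=\mathsf W^j(C,\cdot)/b(\cdot)$. Since $K_C(z)/b(z)=\langle g^C_r,g^z_r\rangle$, some start has $\|g_r\|^2>1/\Lambda$. Also $\|g_0\|^2\le1$ and $g_{j+1}=\mathsf Wg_j$. So some $g=g_j$ satisfies $\|g\|^2>1/\Lambda$ and
$$\tfrac12\sum_{CC'\in E(\Gamma)}(g(C)-g(C'))^2=\langle g,g-\mathsf Wg\rangle\le\|g\|^2-\|\mathsf Wg\|^2\le\frac{\ln\Lambda}{r}\|g\|^2 .$$
Let $g'=(g-\|g\|^2/4)_+$. As $\sum_Cb(C)g(C)=1$, the support of $g'$ has volume at most $4\Lambda$, and $\|g'\|^2\ge\|g\|^2/2$. By Cauchy–Schwarz,
$$\sum_{CC'\in E(\Gamma)}|g'(C)^2-g'(C')^2|\le O\big(\sqrt{\ln\Lambda/r}\,\big)\|g'\|^2 .$$
Thus some nonempty level set $A$ of $g'$ has $\operatorname{vol}(A)\le4\Lambda$ and $|\delta(A)|\le\operatorname{vol}(A)/400$. Detach applies if $\mu(A)\ge\operatorname{vol}(A)/4$, and Merge applies otherwise. ∎

Discard the flow paths that use deleted edges. From now on $G$ is one NICE component and $X$ is the flow that survives in it. If $0<X\le\alpha$ we return one pair. So assume $X>\alpha$. In particular, the total token weight exceeds $M$.

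### 3.3 Hubs and Cells

From here on, tokens are those of the clusters. A cluster is *big* if $b(C)\ge M$ and *small* otherwise.

Let $C$ be big. For each bridge of $G[C]$, a side with $\theta_C$-mass at most $1/2$ has token weight at most $2\kappa<b(C)/2$. Hence a unique 2-edge-connected component of $G[C]$, possibly one vertex, lies on the heavier side of every bridge. This is the *hub* of $C$. The components of the rest of $G[C]$ are *fringes*. Each fringe hangs from the hub by one bridge and has token weight at most $2\kappa$. We move the mass that $\theta_C$ puts on a fringe to the hub end of its bridge.

The *ports* of a hub are the terminals in it and the edges leaving it. A port that is a token keeps its weight, and a bridge receives the token weight of its fringe. Restricting the token flows to the hub shows that the ports can send their weights to $\theta_C$ inside the hub with congestion $\kappa$. So the tokens can reach $\theta_C$ with congestion $2\kappa$, each entering no fringe but its own.

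An edge $CC'$ of $\Gamma$, together with the unit flows of its two tokens, forms a unit flow from $\theta_C$ to $\theta_{C'}$. We call this its *lift*. Lifting flows from $\Gamma$ to $G$ multiplies congestion by at most $2\kappa$. We identify a measure $\omega$ on clusters with the measure $\sum_C\omega(C)\theta_C$ on vertices.

Apply Theorem 2.4 to a hub. For each of the three even subgraphs, take an Euler tour that uses its edges once and all other hub edges twice. The three tours together traverse each edge at most five times. Arrange the ports cyclically along each tour, and cut this order into *intervals* of weight between $M$ and $3M$.

A *supply* assigns real numbers to ports of a hub, with positive part and negative part each of total at most 1. It *claims* every interval that contains a port of its support, and the two adjacent intervals. To *serve* it is to route it inside the hub, delivering any imbalance to $\theta_C$ or drawing it from $\theta_C$.

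**Lemma 3.3.** *Supplies that claim disjoint sets of intervals can be served together with congestion $5/6+\kappa/M$.*

*Proof.* Each tour serves a third of each supply. Fix a tour and a supply, and form a network on the ports of the claimed intervals and one sink. Consecutive ports are joined with capacity $1/6$, representing the tour segment between them. A port $p$ is joined to the sink with capacity $\pi(p)/(3M)$, representing its flow to $\theta_C$.

Let $U$ be a set of these ports that contains a port $p$ of the support. If $U$ contains a whole interval, its edges to the sink have capacity at least $1/3$. Otherwise, moving from $p$ in either direction, we leave $U$ within the claimed intervals, so two segments leave $U$. In both cases the cut has capacity at least $1/3$. The max-flow min-cut theorem now routes a third of the supply.

Within a tour, no segment or port is used by two supplies. So the segments contribute at most $5/6$, and the sink edges at most $\kappa/M$. ∎

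Small clusters and fringes are called *atoms*. We group them into *cells*. As long as possible, extract a connected union of unassigned atoms with token weight in $[M,2M]$. The remaining components of atoms have weight below $M$. Add each of them to an adjacent extracted set if there is one, and otherwise make it a cell by itself.

Edges between atoms are edges of $\Gamma$, so an extracted set receives at most $2M$ components. Each cell is therefore connected, has weight at most $4M^2$, contains at most $4M^2$ atoms, and has at most $8M^2$ outgoing edges. A cell is *heavy* if its weight is at least $M$. Any other cell is adjacent to a hub and to no cell.

An *element* is an edge of $\Gamma$, with $\pi=1$, or a terminal, with its weight. For an element $a$ we make the following definitions.

* It *visits* the cells that contain its tokens.
* Its *ports* are its tokens that lie in hubs, and the edges from its visited cells to hubs.
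* Its *footprint* consists of its visited cells, the cells adjacent to them, and the intervals that contain one of its ports or are adjacent to such an interval.
* Its *region* $R(a)$ consists of the cells in its footprint, the hubs of its ports, the edges leaving its visited cells, and $a$ itself if it is an edge. In a region each hub is contracted to one node.
* $N(a)$ is the set of clusters that meet $R(a)$.

Two elements are *close* if their footprints share a cell or an interval. In that case their sets $N(\cdot)$ intersect. Each region $R(a)$ is connected, and every edge of $\Gamma$ in it is close to $a$.

**Lemma 3.4.** *The elements close to $a$ have total weight at most $\Delta$, and $|N(a)|\le\Delta$. For every cluster $C$ we have $\sum_{a:\,C\in N(a)}\pi(a)\le\Delta\, b(C)$.*

*Proof.* A footprint has $O(M^2)$ members. A cell lies in the footprints of elements of total weight $O(M^4)$.

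A port $p$ belongs to elements of total weight $O(M^2)\pi(p)$. This is clear if $p$ is a terminal or $\pi(p)\ge1$. Otherwise $p$ is the bridge of a fringe without edge tokens, and this fringe is a cell of weight $\pi(p)$. So an interval lies in the footprints of elements of total weight $O(M^3)$. The first two claims follow.

The last claim is trivial if $\Gamma$ is a single vertex. Otherwise, $C\in N(a)$ implies that the footprint of $a$ contains an interval of $C$ or a cell with an edge token of $C$. There are at most $2b(C)$ such intervals and cells. ∎

### 3.4 Choosing the Flow Paths

Let $h(C,c)$ be the expected number of times that the walk from $C$ traverses an edge close to the element $c$. Define
$$I_0(a,c)=\mathbf 1[a\text{ is close to }c]+4\sum_{C\in N(a)}h(C,c).$$
Lemma 3.4 gives $\sum_c\pi(c)h(C,c)\le\Delta$ and, by stationarity, $\sum_Cb(C)h(C,c)\le\Delta$. Applying it again gives
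$$\sum_c\pi(c)I_0(a,c)\le\Delta,\qquad\sum_a\pi(a)I_0(a,c)\le\Delta. \tag{3}$$

If $\Gamma$ is a single vertex, put $I=I_0$ and go to Section 3.5. Otherwise, for each element $c$ fix a cluster $o(c)$ containing one of its tokens, and let
$$\Omega_c=\sum_{C\in N(c)}K_C+\sum_{a\in E(\Gamma)}I_0(a,c)\sum_{C\in N(a)}K_C .$$

**Lemma 3.5.** *We have $|\Omega_c|\le\Delta$, $\ \Omega_c(z)\le\Delta b(z)/\Lambda$, and $\sum_c\pi(c)\Omega_c(z)\le\Delta b(z)$. The demands $\pi(c)\Omega_c(z)$ from $o(c)$ to $z$ can be routed in $\Gamma$ with congestion $\Delta$.*

*Proof.* The first two bounds follow from (3) and (N1). By (3) and Lemma 3.4, the coefficient of $K_C$ in $\sum_c\pi(c)\Omega_c$ is at most $\Delta b(C)$. This gives the third bound. It also shows that the final walks from the clusters $C$ have congestion $\Delta$.

It remains to reach $C$ from $o(c)$ for each term. We can move within any set $N(e)$ along edges close to $e$.

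* For the first sum, move within $N(c)$.
* For a close pair $(a,c)$, move within $N(c)$ and then within $N(a)$.
* A contribution to $h(C',c)$, with $C'\in N(a)$, is a walk prefix from $C'$ that ends with an edge $e$ close to $c$. Move within $N(c)$ and $N(e)$, follow the prefix backwards, and move within $N(a)$.

By (3), Lemma 3.4 and stationarity, the moves within each $N(e)$ carry at most $\Delta\pi(e)$ in total. By Lemma 3.4 they have congestion $\Delta$. The prefixes are dominated by walks started from the measure $\Delta b$. ∎

Fix this routing, and fix the flows $F_A$ of Lemma 2.3 for the tree in (N2). Given lengths $y\ge0$ on $E(\Gamma)$, let $d$ be the shortest path distance. Let $y(c,z)\ge d(o(c),z)$ be the average length of the routing from $o(c)$ to $z$, and let $y(F_A)$ be the total length of $F_A$. Put
$$\rho(z)=\frac1{b(z)}\sum_{c\in E(\Gamma)}\Omega_c(z)\,y(c,z),\qquad\lambda(C)=\sum_zK_C(z)\rho(z).$$
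These quantities are linear in $y$ with nonnegative coefficients. So is the operator $\Phi$ defined, for $c\in E(\Gamma)$, by
$$(\Phi y)_c=\frac{\|y\|_1}{n^4}+\sum_{C\in N(c)}\lambda(C)+\sum_{a\in E(\Gamma)}I_0(a,c)y_a+\sum_z\Omega_c(z)y(c,z)+\sum_A\operatorname{Var}_{\Omega_c}(\mathbf 1_A)\,y(F_A).$$

**Lemma 3.6.** *In polynomial time one can find lengths $y>0$ with $\Phi y\le L^6y$, and reroute the surviving flow of every pair along $y$-shortest paths of $\Gamma$ with congestion at most 2.*

*Proof.* By Lemma 3.5, $\sum_Cb(C)\lambda(C)=\sum_zb(z)\rho(z)\le\Delta\|y\|_1$. With (3) and Lemma 3.4, each of the first four terms of $\Phi y$ therefore sums over $c$ to at most $\Delta\|y\|_1$. Next, $\operatorname{Var}_{\Omega_c}(\mathbf 1_A)$ is at most the mass of $\Omega_c$ that $A$ separates from $o(c)$. Its sum over edges $c$ is at most $\Delta|\delta(A)|$. Lemma 2.3 now gives $\|\Phi y\|_1\le\Delta L^5\|y\|_1$.

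Hence $\Psi=\sum_{j\ge0}(L^{-6}\Phi)^j$ is a nonnegative matrix with column sums at most 2. Among all flows in $\Gamma$ that send the required amounts, minimize $\|\Psi^{\mathsf T}g\|_\infty$, where $g$ is the load vector. The surviving flow shows that the optimum is at most 2, and $g\le\Psi^{\mathsf T}g$.

Linear programming duality gives a probability vector $w$ such that an optimal flow also minimizes $w^{\mathsf T}\Psi^{\mathsf T}g$. Its paths are thus shortest for $y=\Psi w$. Finally, $y=w+L^{-6}\Phi y$, and the first term of $\Phi$ makes $y$ positive. ∎

Fix these lengths and a path decomposition of this flow. We regard a flow path as a sequence of elements: a terminal, its edges in $\Gamma$, and the other terminal.

Call $(a,c)$ *exempt* if both are edges and $y_a>L^8y_c$. Set $I(a,c)=0$ for exempt pairs, and $I(a,c)=I_0(a,c)$ otherwise. The third term of $\Phi$ gives, for every $c$,
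$$\sum_{a:\,(a,c)\text{ exempt}}I_0(a,c)\le L^{-2}. \tag{4}$$
In particular, close pairs are never exempt.

Let $K'_C$ be the restriction of $K_C$ to $\{z:\rho(z)\le4\lambda(C)\}$. By Markov's inequality its mass is at least $3/4$. Put
$$\xi_C=K'_C/|K'_C|,\qquad\omega_a=\sum_{C\in N(a)}K'_C,\qquad\hat\omega_c=\omega_c+\sum_{a\in E(\Gamma)}I(a,c)\,\omega_a\ \le\ \Omega_c .$$
The next lemma says that no single path matters much to any cut.

**Lemma 3.7.** *There is a positive semidefinite form $Q$ on $\mathbb R^V$ such that every flow path $P$ satisfies $\sum_{c\in P}\operatorname{Var}_{\hat\omega_c}\preceq L^{-8}Q$. Moreover, every Boolean $f$ satisfies*
$$Q(f)\le L^5\,\nabla f,\qquad\sum_c\pi(c)\operatorname{Var}_{\hat\omega_c}(f)\le\Delta\,\nabla f .$$

*Proof.* For a function $g$ on clusters, let $Q_T(g)$ be the minimum of $\sum_A|\delta(A)|(g(A)-g(p(A)))^2$ over extensions of $g$ to the nodes of the Räcke tree. With $\bar f(C)=\theta_C(f)$, define
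$$Q(f)=Q_T(\bar f)+\sum_Cb(C)\operatorname{Var}_{\theta_C}(f).$$
For any measure $\omega$ on clusters,
$$\operatorname{Var}_\omega(f)=\operatorname{Var}_\omega(\bar f)+\sum_C\omega(C)\operatorname{Var}_{\theta_C}(f). \tag{5}$$

*Boolean functions.* By (1), the sum of $\pi(\tau)|f(\tau)-\bar f(C)|$ over all clusters $C$ and their tokens $\tau$ is at most $2\kappa\nabla f$. Also $\operatorname{Var}_{\theta_C}(f)\le|f(\tau)-\bar f(C)|$ for each such $\tau$. Hence both $\sum_Cb(C)\operatorname{Var}_{\theta_C}(f)$ and $\sum_{CC'\in E(\Gamma)}|\bar f(C)-\bar f(C')|$ are $O(\kappa)\nabla f$. Use $\operatorname{Var}_{\Omega_c}(\bar f)\le\sum_z\Omega_c(z)|\bar f(z)-\bar f(o(c))|$ together with (5) and Lemma 3.5. This gives the last claim.

For a set $U$ of clusters, $Q_T(\mathbf 1_U)$ is at most the minimum tree cut separating the leaves in $U$ from the other leaves. That cut equals a maximum flow in the tree, so it is $O(L^4)|\delta(U)|$ by Theorem 2.2. Convexity over the level sets of $\bar f$ gives $Q(f)=O(\kappa L^4)\nabla f\le L^5\nabla f$.

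*Single clusters.* We claim that, for every cluster $z$,
$$\sum_{c\in P}\hat\omega_c(z)=O(L^{-27})\,b(z). \tag{6}$$
By the definition of $\rho$, the edges $c$ with $d(o(c),z)>L^{27}\rho(z)$ contribute at most $L^{-27}b(z)$. Since $P$ is a shortest path, all but two of its other edges lie on a subpath of length at most $2L^{27}\rho(z)$.

If an edge $c$ has $\hat\omega_c(z)>0$, then $\rho(z)\le4\lambda(C)$ for some $C\in N(a)$ and some edge $a$ with $y_a\le L^8y_c$. The second term of $\Phi$ then gives $\rho(z)\le4L^{14}y_c$. So only $O(L^{41})$ further elements contribute, each at most $\Delta b(z)/\Lambda$. This proves (6).

*Tree cuts.* We claim that, for every node $A$,
$$\sum_{c\in P}\operatorname{Var}_{\hat\omega_c}(\mathbf 1_A)=O(L^{-10})\,|\delta(A)|. \tag{7}$$
If $|\delta(A)|\le\Lambda_0$, this follows from (6), (N2), and $\operatorname{Var}_\omega(\mathbf 1_A)\le\min\{\omega(A),\omega(\bar A)\}$.

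Otherwise it suffices to show that $v_c=\operatorname{Var}_{\Omega_c}(\mathbf 1_A)$ sums to $O(L^7)$ along $P$. Each $v_c$ is at most $\Delta$, which handles the terminals. For an edge $c$, let $D(c)$ be the mean distance from $o(c)$ to $\sigma_A$. For every $z\in A$ in the support of $\Omega_c$,
$$D(c)\le y(c,z)+\sum_{A':\,z\in A'\subsetneq A}y(F_{A'}).$$
Multiply by $\Omega_c(z)\Omega_c(\bar A)/|\Omega_c|$ and sum over $z\in A$. The last two terms of $\Phi$ give $v_cD(c)\le L^6y_c$.

Let $c^*$ minimize $D$ among the edges of $P$. Then $d(o(c),o(c^*))\le2D(c)$. List the edges on one side of $o(c^*)$ outwards as $c_1,c_2,\dots$, and let $\ell_j=y_{c_1}+\dots+y_{c_j}$. As $P$ is a shortest path,
$$v_{c_j}\le2L^6\min\{1,\,y_{c_j}/\ell_{j-1}\}\le4L^6\,y_{c_j}/\ell_j .$$
Finally, $\sum_jy_{c_j}/\ell_j\le1+\ln(\|y\|_1/\ell_1)=O(L)$ by the first term of $\Phi$. This proves (7).

Cauchy–Schwarz along tree paths gives $\operatorname{Var}_\omega(g)\le O(L)\sum_A\operatorname{Var}_\omega(\mathbf 1_A)(g(A)-g(p(A)))^2$ for every extension of every real $g$. With (5), (6) and (7), we obtain $\sum_{c\in P}\operatorname{Var}_{\hat\omega_c}\preceq O(L^{-9})Q$. ∎

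### 3.5 Selecting the Pairs

The rounding algorithm is as follows.

(a) Independently for each pair $i$, sample at most one flow path $P_i$. Each path is chosen with probability $1/\alpha$ times its flow.

(b) Call an element $a\in P_i$ *blocked* if $\sum_{j\ne i}\sum_{c\in P_j}I(a,c)\ge1$, and *clear* otherwise.

(c) *Keep* each sampled pair whose two terminals are clear.

(d) Test by linear programming whether the kept pairs are routable. Return them if so, and otherwise return the empty set.

A clear element is close to no element of another sampled path. The expected number of sampled paths containing $c$ is at most $2\pi(c)/\alpha$. By (3) and Markov's inequality, a terminal of a sampled pair is blocked with probability at most $\Delta/\alpha\le1/4$. So at least $X/(2\alpha)$ pairs are kept in expectation.

**Lemma 3.8.** *Suppose $\Gamma$ has an edge. With probability at least $1-3n^{-5}$, every Boolean $f$ satisfies*
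$$\sum_i\sum_{a\in P_i}\operatorname{Var}_{\omega_a}(f)\le\frac\Delta\alpha\nabla f, \tag{8}$$
$$\sum_i\ \sum_{\text{blocked edges }a\in P_i}\operatorname{Var}_{\omega_a}(f)\le\frac\Delta{\alpha^2}\nabla f. \tag{9}$$

*Proof.* Let $Y_i=\sum_{c\in P_i}\operatorname{Var}_{\hat\omega_c}$, which is zero if pair $i$ is not sampled. Define
$$B_0=20L^{-7}Q,\qquad B_1=B_0+\frac2\alpha\sum_c\pi(c)\operatorname{Var}_{\hat\omega_c},\qquad B_2=B_0+\frac8\alpha B_1 .$$
By Lemma 3.7, $Y_i\preceq B_0/(20L)$. Since $\alpha\le L$, the same lemma gives $B_1(f)\le(\Delta/\alpha)\nabla f$ and $B_2(f)\le(\Delta/\alpha^2)\nabla f$ for Boolean $f$. Lemma 2.5 yields $\sum_iY_i\preceq2B_1$ with probability at least $1-n^{-5}$. This implies (8).

Let $Y_i'\preceq Y_i$ be the sum of $\operatorname{Var}_{\omega_a}$ over the edges $a\in P_i$ with $\sum_{j<i}\sum_{c\in P_j}I(a,c)\ge1/2$. By superadditivity, every outcome satisfies
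$$\sum_i\mathbb E_{i-1}Y'_i\preceq\frac4\alpha\sum_j\sum_{c\in P_j}\sum_{a\in E(\Gamma)}I(a,c)\operatorname{Var}_{\omega_a}\preceq\frac4\alpha\sum_jY_j .$$
On the previous event this is at most $B_2$. So Lemma 2.5 gives $\sum_iY'_i\preceq2B_2$, with additional failure probability $n^{-5}$. Repeat the argument with the order of the pairs reversed. Each blocked edge is counted in at least one order, which proves (9). ∎

### 3.6 No Congestion Routings for NICE Instances

**Theorem 3.9.** *If $\Gamma$ is a single vertex, or if (8) and (9) hold for all Boolean $f$, then the kept pairs are routable.*

The proof occupies this section. Since $G$ is connected, we may assume that at least two pairs are kept.

For a kept pair $i$, let $R_i$ be the union of the regions of its clear elements. A cell of $R_i$ is *visited* if one of these elements visits it. The unvisited cells of $R_i$ are heavy, because each is adjacent to another cell. Different kept pairs share no cell, no interval and no edge of their regions, although they may share hubs.

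A *jump* is a maximal run of blocked edges of $P_i$. At each end of a jump is a cluster $C$ that holds tokens of a clear element $a$ and of a blocked edge $a'$. We assign this end a *pad*:

* if $C$ is big, the pad is its hub;
* if $C$ is small and its cell is heavy, the pad is that cell;
* otherwise, the pad is a hub adjacent to the cell of $C$.

In every case the pad lies in both $R(a)$ and $R(a')$.

Call the edges of $R_i$ *real*. Extend $R_i$ by one new node for each distinct pad, and by the following *virtual* edges. The node of a hub pad is joined to the hub with capacity 1. The node of a cell pad $Z$ is joined to each token $\tau$ of $Z$ with capacity $\pi(\tau)/\pi(Z)$. Each jump joins the nodes of its two pads with capacity 1.

A unit $s_i$–$t_i$ flow in this network is *admissible* if it respects the virtual capacities. A real edge is *critical* if it is the only real edge of some $s_i$–$t_i$ cut whose virtual edges have total capacity below $1/2$. The components of $R_i$ minus its critical edges are *pieces*.

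**Lemma 3.10.** *There is an acyclic admissible flow with load at most $1/2$ on every noncritical real edge. Critical edges are bridges of $R_i$ and have no end in an unvisited cell. Each piece is incident with at most two of them.*

*Proof.* Remove the unvisited cells from $R_i$. Each maximal run of clear elements still lies in one component, together with the pads at its ends. Indeed, consecutive elements have tokens in a common cluster. If it is small, it lies in one visited cell. If it is big, each token lies in the hub or in a visited cell adjacent to it.

Contract these components and follow a simple $s_i$–$t_i$ path, spreading the flow over all tokens whenever it enters or leaves a cell pad. This gives an admissible flow that avoids the unvisited cells. Every admissible flow puts more than $1/2$ on every critical edge, so no critical edge touches an unvisited cell. Critical edges are bridges of $R_i$ by definition.

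Give critical edges capacity 1 and other real edges capacity $1/2$. A cut without real edges has capacity at least 1, since an admissible flow exists. A cut with one real edge has capacity at least 1 by the definition of criticality. So does a cut with two or more real edges. Hence the required flow exists.

Finally, take an admissible flow, contract a piece, cancel cycles, and extend the result inside the piece. The new flow is admissible. At most one unit enters the piece and at most one leaves it. So at most one critical edge enters and at most one leaves. ∎

Fix such a flow $g_i$ for each kept pair. At each hub it induces a supply on the ports, and the flow on the virtual edge at that hub is the imbalance. Lemma 3.3 serves all these supplies. If there are no jumps, this already routes the kept pairs. In particular, Theorem 3.9 holds when $\Gamma$ is a single vertex. We now assume (8) and (9), and it remains to realize the virtual edges.

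A piece is *open* if it contains a hub or an unvisited cell, and *closed* otherwise. Every edge of $G$ at a vertex of a closed piece belongs to $R_i$. So only critical edges leave a closed piece in $G$. The critical edges of $R_i$ and the edges of its closed pieces are *private* to $i$. Let $H$ be obtained from $G$ by deleting all private edges and all vertices of closed pieces.

By Lemma 3.10, each component of $R_i$ is a path of pieces. It contains an open piece, since otherwise its visited cells would cover $G$ and contain the terminals of another kept pair.

For each maximal run of closed pieces, choose a critical edge joining it to an open piece. Let $\varphi$ map the whole run to the end of that edge in the open piece, and let $\varphi$ fix $V(H)$. Identifying each $v$ with $\varphi(v)$ turns $G$ into $H$ together with some *gap edges*, one critical edge for every two consecutive open pieces. The ends of a gap edge of pair $i$ are joined in $G$ by edges private to $i$. So are $v$ and $\varphi(v)$ when $v$ lies in a closed piece of $i$.

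**Lemma 3.11.** *Every Boolean $f$ with $f=f\circ\varphi$ satisfies $\nabla f=O(\nabla_Hf)$.*

*Proof.* The difference $\nabla f-\nabla_Hf$ is the number of gap edges cut by $f$. We send one unit from each end $u$ of each gap edge, in two stages.

First, follow a path in the piece of $u$ to the first hub or unvisited cell. In a cell, spread the unit over its tokens in proportion to their weights. In a hub, send it to $\theta_C$ by Lemma 3.3. If $u$ is already in a hub, the critical edge at $u$ serves as the port. A piece contains at most two such ends, and a hub lies in at most one piece of each $R_i$. This stage therefore runs in $H$ with congestion $O(1)$.

Second, move from each token to the distribution $\theta_C$ of its cluster. From each $\theta_C$ reached, lift the walk conditioned on ending in the support of $K'_C$. The cells used are heavy, and at most $b(C)/M$ pairs have the hub of $C$ in their regions. So a token $\tau$ sends at most $2\pi(\tau)/M$, and at most $4b(C)/M$ units start at $C$. This stage runs in $G$ with congestion $O(\kappa r/M)$.

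Let $\nu_u$ be the final distribution. It is a mixture of the $\xi_C$ over clusters that meet the piece of $u$. By (1),
$$\sum_u|f(u)-\nu_u(f)|\le O(\nabla_Hf)+O(\kappa r/M)\nabla f .$$

For a gap edge $uu'$, its two open pieces and the part of $R_i$ between them form a connected graph. So $|\nu_u(f)-\nu_{u'}(f)|$ is at most the sum of $|\xi_C(f)-\xi_{C'}(f)|$ over the edges $CC'$ of $\Gamma$ in that graph. Each such edge is counted for at most two gap edges. It lies in $R(a)$ for some clear $a\in P_i$, so by (2) its term is at most $8\operatorname{Var}_{\omega_a}(f)$. Each $R(a)$ has at most $\Delta$ edges of $\Gamma$. By (8) these terms total at most $(\Delta/\alpha)\nabla f$.

Thus $\nabla f\le O(\nabla_Hf)+\big(O(\kappa r/M)+\Delta/\alpha\big)\nabla f$, and the last coefficient is at most $1/2$. ∎

*Proof of Theorem 3.9.* For each pad of a kept pair $i$, fix one jump end that uses it, with clear element $a$ and blocked edge $a'$. Also fix a cluster $C_0$ that meets the pad. The pad's node will stand for the distribution $\varphi(\xi_{C_0})$ on $V(H)$.

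For each cluster $C$ that meets the pad, *prune* the walk from $C$. Discard a trajectory if it ends outside the support of $K'_C$. Also discard it if it traverses an edge close to an element $c$ of another sampled path with $(a,c)$ not exempt. The first event has probability at most $1/4$. So does the second, because $C\in N(a)$ and $a$ is clear. After renormalizing, the endpoint distribution $\zeta_C$ satisfies $\zeta_C\le2K'_C\le2\omega_{a'}$.

We realize each virtual edge as follows, scaled by the signed value of $g_i$ on it.

* An edge from a token in cluster $C$, or from the hub of $C$, to a pad node becomes three steps. The first is the token's flow to $\theta_C$, which is omitted for a hub. The second is the lifted pruned walk, projected by $\varphi$. The third is the demand $\varphi(\zeta_C)\times\varphi(\xi_{C_0})$ in $H$.
* A jump edge becomes the product demand in $H$ between the distributions of its two pad nodes.

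The token flows use only edges of $R_i$ and of hubs. Each walk starts in a hub or in a cell of $R_i$, and private edges of $i$ connect its start $v$ to $\varphi(v)$. Where a projected walk of pair $i$ uses one of its own gap edges, we send it along private edges of $i$. Where it uses a gap edge of another pair, we create a demand in $H$ between the ends of that gap edge.

*Token flows and walks.* A token $\tau$ sends at most $\pi(\tau)/M$. Walks of total mass at most $2b(C)/M$ start at $C$, and pruning at most doubles their loads. These flows therefore have congestion $O(\kappa r/M)$ on $H$.

*Demands from gap edges.* Let $e$ be the critical edge underlying a gap edge of pair $j$. There is a clear $c\in P_j$ such that $e=c$ or $c$ visits a cell containing an end of $e$. The lift of an edge $e'$ of $\Gamma$ uses only $e'$ itself, hubs, and the atoms containing its tokens together with their bridges. If it uses $e$, then $e'$ is close to $c$.

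So a pad of another pair, with clear element $a$, loads $e$ only if $(a,c)$ is exempt. The load is then at most $2\sum_{C\in N(a)}h(C,c)\le I_0(a,c)/2$. An element is clear on at most one path and is chosen for at most two pads. By (4), the demand created at each gap edge is at most $L^{-2}$.

*The cut condition.* Take any cut of $H$ and extend it to $f=f\circ\varphi$ on $V$. By (2), the demands at a pad send at most $8\operatorname{Var}_{\omega_{a'}}(f)$ across it. For a jump, apply the triangle inequality through the distributions $\xi_C$ of the clusters along the run. By (2) again, the jump sends at most $8\sum_c\operatorname{Var}_{\omega_c}(f)$ across the cut, where $c$ ranges over its blocked edges.

Each blocked edge is charged at most three times. By (9) and Lemma 3.11, the total demand across the cut is at most
$$\Big(\frac{\Delta}{\alpha^2}+L^{-2}\Big)\nabla f\le\frac{\Delta}{\alpha^2}\nabla_Hf .$$
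Theorem 2.1 routes all these demands in $H$ with congestion $\Delta L/\alpha^2$. We choose $\alpha$ so that this is at most $1/12$.

*Capacities.* The flows constructed for pair $i$ add up to a unit $s_i$–$t_i$ flow in $G$. Cancel its cycles. A private edge is used by one pair only, so its load is now at most 1. An edge of $H$ carries at most $1/2$ from the flows $g_i$, or at most $5/6+\kappa/M$ if it lies in a hub. Its total load is therefore at most $5/6+O(\kappa r/M)+1/12\le1$. ∎

*Proof of Theorem 1.1.* By Lemma 3.8 and Theorem 3.9, the test in step (d) fails with probability at most $3n^{-5}$. As $k\le n^2$, each component yields at least $X/(3\alpha)$ pairs in expectation. By Lemma 3.2, the values $X$ sum to at least $\frac9{20}\mathrm{OPT}$.

All steps run in polynomial time. The construction in this section is needed only for the analysis, since step (d) finds the routing. The output never exceeds OPT, so one run returns $\Omega(\mathrm{OPT}/\alpha)$ pairs with probability $\Omega(1/\alpha)$. We take the best of polynomially many runs. ∎

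### 3.7 Weighted Pairs

*Proof of Theorem 1.2.* Solve the weighted relaxation. Among pairs with the same endpoints, shift flow to the heaviest ones. The pairs with $x_i=1$ are routable, and at most $n^2$ fractional pairs remain.

Let $w^*$ be the largest weight of a fractional pair. That pair is routable by itself, and the fractional pairs lighter than $w^*/n^2$ contribute at most $w^*$ in total. The other fractional pairs fall into $O(1+\min\{\log W,\log n\})$ classes, within which weights differ by a factor of at most 2. Apply Theorem 1.1 to each class. Return the best of these solutions, the set of integral pairs, and the single pair of weight $w^*$. ∎
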